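# A Teacher Can Drive a Soft Margin SVM to Risk exp(−Θ(n^{2/3})) and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows the target halfspace may discard items from an iid Gaussian training set. We determine how small she can make the risk of a soft margin SVM. With $n$ items, dimension $d$ and regularization weight $\lambda$, the optimum is $\exp(-(\kappa+o(1))\lambda^{1/3}n^{2/3}/(d-1))$ for an explicit $\kappa\approx1.02$. This holds for all $d$ at which the expression is superpolynomially small. For the loss $(1-t)_+^p$ the power of $n$ becomes $\max\{2/3,\,1-1/p\}$, again with an exact constant. For logistic regression the optimum is $2^{-(1+o(1))n/(d-1)}$.

## 1 Introduction

How accurately can a linear classifier be trained if a teacher who knows the target chooses which training items it sees?

Ma, Nowak, Rigollet, Zhang and Zhu [1] introduced this setting under the name *super teaching*. They proved that a teacher lowers the risk of the one-dimensional hard margin classifier from order $n^{-1}$ to $O(n^{-2})$. For regularized risk minimizers in higher dimension they gave an integer program and simulations, but no bounds. We find the exponential rate of the optimal value of that program, for their classification data and the standard margin losses.

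An informal example shows what to expect. Take the hinge loss in the plane, with $\lambda=1$ and target $(1,0)$, and write $y_ix_i=(u_i,v_i)$. About $0.8n^{2/3}$ items have $u_i\le n^{-1/3}$. Suppose a subset $T$ of them has $\sum_T v_i$ very close to zero. The vector $\sum_T y_ix_i$ then gives every item of $T$ a margin below one, so it is exactly the SVM solution. Teaching has become a random subset sum problem on $0.8n^{2/3}$ numbers, which suggests a risk of $\exp(-cn^{2/3})$.

The teacher has $2^n$ subsets, so one might hope for $\exp(-cn)$. Our lower bound rules this out. Each item added inside the margin lengthens the weight vector, which narrows the margin and pushes other items out of it. Only $\exp(O(n^{2/3}))$ different classifiers near the target can be reached. We compute the exponent of this count and construct a teacher who attains the resulting bound.

## 2 Formal Definition of the Teaching Problem

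The data follow Section 6.1 of [1]. The target $\theta^*\in\mathbb R^d$ is a unit vector. The training set $S$ has $n$ iid items with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\operatorname{sign}(\theta^*\cdot x_i)$. Put $m=d-1$ and
$$z_i=y_ix_i=u_i\theta^*+v_i .$$
Then $u_i>0$ has density $\rho(u)=\rho_0e^{-u^2/2}$, where $\rho_0=\sqrt{2/\pi}$. The vector $v_i$ is an independent standard Gaussian in $(\theta^*)^\perp\cong\mathbb R^m$.

Given a subset $T$, the learner returns
$$\hat\theta_T=\arg\min_\theta\ \sum_{i\in T}\ell(\theta\cdot z_i)+\frac\lambda2\|\theta\|^2 .$$
The loss is either logistic or $\ell(t)=(1-t)_+^p$ with fixed $p\ge1$. The cases $p=1,2$ are the usual soft margin SVMs. Write $g=-\ell'$. The solution is characterized by
$$\lambda\hat\theta_T=\sum_{i\in T}\gamma_iz_i,\qquad \gamma_i=g(\hat\theta_T\cdot z_i),\tag{1}$$
where $\gamma_i$ may be any number in $[0,1]$ at the kink of the hinge.

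The risk is the misclassification probability $R(\theta)=\angle(\theta,\theta^*)/\pi$, with $R(0)=1/2$. The optimal teacher achieves
$$R^*=\min_{T\subseteq S}R(\hat\theta_T).$$
As in [1], a teacher $B$ has *super teaching ratio* $c_n$ if $R(\hat\theta_{B(S)})\le c_nR(\hat\theta_S)$ whp, that is, with probability tending to one.

We allow $d$ and $\lambda$ to vary with $n$, subject to
$$2\le d\le n,\qquad n^{-2}\le\lambda=o(n).$$
Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$.

We work on the following event $\Omega$, which holds whp: all $u_i\ge n^{-2}$, all $\|z_i\|\le n$, and no affine hyperplane contains $d+1$ of the $z_i$. On $\Omega$, every nonempty $T$ satisfies
$$n^{-4}\le\|\hat\theta_T\|\le n^2.\tag{2}$$
The upper bound follows by comparing the objective with its value at zero. If the lower bound failed, all margins would be at most $1/2$. Then (1) would give $n^{-3}\ge\lambda\hat\theta_T\cdot\theta^*\ge g(1/2)n^{-2}$, which is false.

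## 3 Analysis on Super Teaching for Soft Margin Classifiers

In this section $\ell(t)=(1-t)_+^p$. The scale of the answer is
$$K=\lambda^{1-\chi}n^{\chi},\qquad \chi=\max\{2/3,\ 1-1/p\}.$$

To define the constant, let $h$ be the binary entropy in nats, $f(x)=1/(1+e^x)$ and $L(x)=\ln(1+e^{-x})$. These satisfy
$$h(q)\le xq+L(x),\quad\text{with equality at }q=f(x).\tag{3}$$
Let $\psi(t)=pt(1-t)^{p-1}$ on $[0,1]$, with $\psi(t)=t$ for $p=1$. For $1\le p\le3$ define
$$H(\beta)=\int_0^1h(f(\beta\psi))\,dt,\qquad W(\beta)=\int_0^1\psi f(\beta\psi)\,dt,\qquad \kappa_p=\rho_0^{2/3}\sup_{\beta\ge0}\frac{H(\beta)}{W(\beta)^{1/3}}.$$
The supremum is finite. Indeed $\psi(t)\ge c\min(t,1-t)^2$, so (3) gives $H\le xW+Cx^{-1/2}$ for all $x>0$, and we may take $x=W^{-2/3}$. Numerically, $\kappa_1\approx1.02$.

For $p>3$ define
$$c_p=\frac p{p-1}\int_0^\infty L(s^{p-1})\,ds,\qquad \kappa_p=\max_{w>0}\ w^{1-3/p}\big(c_p\rho(w)\big)^{1-1/p}.$$
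The maximum is attained at $w_p=\sqrt{(p-3)/(p-1)}$.

**Theorem 1.** *Fix $p\ge1$ and $\epsilon>0$. There is $C=C(p,\epsilon)$ such that the following hold.*

*(a) Whp, $R^*\ge n^{-C}\exp\big(-(\kappa_p+\epsilon)K/(d-1)\big)$.*

*(b) If $d\ln n=o(K)$, then whp some subset of at most $CK$ items has risk at most $\exp\big(-(\kappa_p-\epsilon)K/(d-1)\big)$.*

*(c) For any sequence $1\le k\le K$, whp every subset of at most $k$ items has risk at least $n^{-C}\big(k/(CK)\big)^{k/(\chi(d-1))}$.*

*Consequently, if $d\ln n=o(K)$, then*
$$\frac{d-1}K\ln\frac1{R^*}\to\kappa_p\qquad\text{and}\qquad\frac{d-1}K\ln\frac{R(\hat\theta_S)}{R^*}\to\kappa_p\qquad\text{in probability.}$$

The second limit gives the best super teaching ratio. The condition $d\ln n=o(K)$ is exactly the condition for superpolynomially small risk, because (a) gives $R^*\ge n^{-O(1)}$ once $d\ln n\ge cK$. Parts (b) and (c) address the question in [1] about the right subset size. Order $K$ items suffice to approach the optimal exponent, while $o(K)$ items achieve a vanishing fraction of it.

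### 3.1 The lower bound

The first lemma says that a teacher with few options cannot have one very close to the target.

**Lemma 2.** *Let $\mathcal C$ be a finite set of directions that is a rotation equivariant function of $(z_1,\dots,z_n)$. Let $0<\tau\le n^{-4}$ and $M\ge1$ be deterministic. Suppose that whp at most $M$ members of $\mathcal C$ are within angle $3\tau$ of $\theta^*$. Then whp none is within angle $\tau_0=\tau M^{-1/m}/n$.*

*Proof.* By equivariance we may draw $\theta^*$ from the uniform measure $\sigma$ on the sphere. Given the $z_i$, it is then uniform on $\mathcal V=\{\theta:\theta\cdot z_i>0\ \forall i\}$. Write $\operatorname{cap}(\theta,t)$ for a cap of angular radius $t$, and $\sigma_t$ for its measure.

Let $G$ be the set of $\theta$ such that $\operatorname{cap}(\theta,\tau)\subseteq\mathcal V$, $\operatorname{cap}(\theta,3\tau)$ contains at most $M$ members of $\mathcal C$, and $\operatorname{cap}(\theta,\tau_0)$ contains at least one. The first condition holds for $\theta^*$ on $\Omega$, so it suffices to show $\mathbf P[\theta^*\in G]\to0$.

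If a cap of radius $\tau$ contains some $\theta\in G$, its intersection with $G$ is covered by the $\tau_0$-caps around the members of $\mathcal C\cap\operatorname{cap}(\theta,3\tau)$. Hence Fubini's theorem gives
$$\sigma(G)\sigma_\tau=\int_{\mathcal V}\sigma\big(G\cap\operatorname{cap}(\theta',\tau)\big)\,d\sigma(\theta')\le\sigma(\mathcal V)M\sigma_{\tau_0}.$$
Since $\sigma_t$ is proportional to $\int_0^t\sin^{m-1}s\,ds$, we get $\sigma(G)/\sigma(\mathcal V)\le M(\pi\tau_0/2\tau)^m=(\pi/2n)^m\to0$. ∎

The number of options is governed by
$$\Psi_\mu(r,\beta)=\beta\mu r^2+\frac1r\int_0^1\rho(t/r)L(\beta\psi(t))\,dt .$$
Here $r$ stands for the norm of the classifier, and $\mu$ for $\lambda/n$.

**Lemma 3.** *For all $\mu,r>0$ one can choose $\beta\ge0$ so that, uniformly in $r$,*
$$\Psi_\mu(r,\beta)\le(\kappa_p+o(1))\mu^{1-\chi}\quad\text{as }\mu\to0,$$
*and $\Psi_\mu(r,\beta)\le C\mu^{1-\chi}$ for all $\mu$.*

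This calculus lemma is proved in the supplemental material.

**Lemma 4.** *Fix $\epsilon>0$. There are constants $A\ge4$ and $C$ such that, with $\tau=n^{-A}$, whp at most $n^{Cd}e^{(\kappa_p+\epsilon)K}$ distinct vectors $\hat\theta_T$ lie within angle $3\tau$ of $\theta^*$. For $1\le k\le K$, whp at most $n^{Cd}(CK/k)^{k/\chi}$ of them come from subsets with $|T|\le k$.*

*Proof.* Let $\hat\theta=\hat\theta_T$ be such a vector. Put $t_i=\hat\theta\cdot z_i$ and $\nu=3\tau n^3$. On $\Omega$,
$$(1-\nu)\|\hat\theta\|u_i\le t_i\le(1+\nu)\|\hat\theta\|u_i .$$
Let $I=\{i\in T:t_i<1\}$ and $I'=\{i\in T:t_i=1\}$. By (1), $\hat\theta=\hat\theta_{I\cup I'}$. Since $|I'|\le d$, there are at most $(n+1)^d$ choices of $I'$. It remains to count the sets $I$.

The inner product of (1) with $\hat\theta$ gives $\sum_I\psi(t_i)\le\lambda\|\hat\theta\|^2$. Consider the grid of powers of $1+\nu$ in $[n^{-5},n^2]$, which has at most $n^A$ points. Let $r$ be the largest grid point not exceeding $(1-\nu)\|\hat\theta\|$; it exists by (2). Then $ru_i\le t_i\le(1+4\nu)ru_i$. The function $\psi$ is Hölder continuous and $\lambda r^2\ge n^{-12}$. So for $A$ large enough in terms of $p$,
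$$ru_i\le1\ \ (i\in I),\qquad\sum_{i\in I}\psi(ru_i)\le(1+1/n)\lambda r^2.\tag{4}$$

Let $\mathcal N(r)$ count the sets satisfying (4). Weight each subset $I$ of $\{i:ru_i\le1\}$ by $\exp(-\beta\sum_I\psi(ru_i))$ and sum. For any $\beta\ge0$ this yields
$$\ln\mathcal N(r)\le(1+1/n)\beta\lambda r^2+X,\qquad X=\sum_{i:\,ru_i\le1}L(\beta\psi(ru_i)).$$
Choose $\beta$ by Lemma 3 with $\mu=\lambda/n$.

The variable $X$ is a sum of $n$ independent terms in $[0,1]$. For $0<\eta\le1$ we therefore have $\mathbf Ee^{\eta X}\le e^{(\eta+\eta^2)\mathbf EX}$, and so
$$\mathbf P[X\ge(1+\eta)\mathbf EX+t]\le e^{-\eta t}.\tag{5}$$
Take $t=(A+1)\eta^{-1}\ln n$. Whp, for all grid points at once,
$$\ln\mathcal N(r)\le(1+\eta)n\Psi_{\lambda/n}(r,\beta)+t\le(1+\eta)(\kappa_p+o(1))K+t .$$
Choosing $\eta$ small and summing over the grid proves the first claim.

For the second claim, multiply each weight by $e^{-\zeta|I|}$, where $\zeta=\chi^{-1}\ln(K/k)$. The logarithm of the number of sets satisfying (4) with $|I|\le k$ is at most
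$$\zeta k+2\beta\lambda r^2+\sum_{i:\,ru_i\le1}L(\zeta+\beta\psi(ru_i)).$$
Put $n'=ne^{-\zeta}$. Since $L(\zeta+x)\le2e^{-\zeta}L(x)$ for $x\ge0$, the last two terms have total mean at most $2n'\Psi_{\lambda/n'}(r,\beta)$. By Lemma 3, a suitable $\beta$ makes this at most $CKe^{-\zeta\chi}=Ck$. Now apply (5) with $\eta=1$ and sum over the grid. ∎

### 3.2 The matching teacher

The teacher first looks only at the $u_i$. She picks a pool $J$ and inclusion probabilities $q_i$, such that a random subset drawn with these probabilities has a predictable one-dimensional solution $r_0$. She then searches for a subset whose weighted $v_i$ nearly cancel.

**Definition (teaching plan).** A plan consists of $J\subseteq[n]$, numbers $(q_i)_{i\in J}$ and positive numbers $r_0,\Delta,N$, all determined by $u_1,\dots,u_n$. Put
$$\bar u=\max_Ju_i,\qquad\bar g=\max_Jg(r_0u_i),\qquad a_i=g(r_0u_i)/\bar g .$$
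Whp it must satisfy the following.

- **(P1)** $\lambda r_0=\sum_Jq_iu_ig(r_0u_i)$. For all $i\in J$, $c\le q_i\le1-c$ and $u_i\ge c\bar u$.
- **(P2)** All $a_i\ge n^{-C}$, at least $N$ of them are at least $c$, and $\sum_Ja_i^2\le CN$. Also $m\ln n=o(N)$.
- **(P3)** On $|r-r_0|\le\Delta$, each function $r\mapsto\ln g(ru_i)$, $i\in J$, has a derivative in $[-C/\Delta,0]$. Either $\Delta\ge cr_0$, or all these derivatives are at most $-c/\Delta$.

The *entropy* of the plan is $\mathcal H=\sum_Jh(q_i)$.

**Lemma 5.** *For any of our losses, any plan and any fixed $\epsilon\in(0,1)$, whp some $T\subseteq J$ has $R(\hat\theta_T)\le\exp(-(1-\epsilon)\mathcal H/m)$.*

The proof is a second moment argument, given in full in the supplemental material. It has to handle two features absent from ordinary vector balancing. The weights in (1) change with the subset, and all subsets share a common mean that must first be cancelled.

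**Proposition 6.** *If $d\ln n=o(K)$, then for every $\epsilon>0$ there is a plan with $|J|\le CK$ and $\mathcal H\ge(\kappa_p-\epsilon)K$ whp.*

*Proof.* Let $\mu=\lambda/n\to0$, fix a small $\eta>0$, and write
$$D(r)=\frac1{\lambda r}\sum_Jq_iu_ig(ru_i).$$
The equation in (P1) is $D(r_0)=1$. In both constructions below, $N=|J|$ has mean of order $K\to\infty$. All limits are in probability and follow from Chebyshev's inequality.

*Case $p\le3$.* Fix $\beta\ge0$. Let $H_\eta,W_\eta$ be the integrals $H(\beta),W(\beta)$ restricted to $[\eta,1-\eta]$. Set
$$r_1=(\rho_0W_\eta/\mu)^{1/3},\qquad J=\{i:\eta\le r_1u_i\le1-\eta\},\qquad q_i=f(\beta\psi(r_1u_i)).$$
Since $r_1\to\infty$, the points $r_1u_i$ have intensity $(1+o(1))n\rho_0/r_1$ on $[0,1]$. For fixed $s$ near $1$,
$$D(sr_1)\to\frac1{sW_\eta}\int_\eta^{1-\eta}f(\beta\psi(t))\,t\,g(st)\,dt .$$
The limit is strictly decreasing in $s$ and equals $1$ at $s=1$. So there is a solution $r_0=(1+o(1))r_1$.

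Take $\Delta=\eta r_1/4$. For $|r-r_0|\le\Delta$, all margins $ru_i$ with $i\in J$ lie in $[\eta/2,1-\eta/2]$. There $g$ is smooth and bounded away from zero, so (P1)–(P3) hold, with $\Delta\ge cr_0$. Finally,
$$\mathcal H/K\to\rho_0^{2/3}H_\eta/W_\eta^{1/3}.$$
Choose $\beta$ to nearly attain the supremum in $\kappa_p$, and then take $\eta$ small.

*Case $p>3$.* Put $w=w_p$, $q(s)=f(s^{p-1})$, and
$$H_\eta=\int_\eta^{1/\eta}h(q(s))\,ds,\qquad W_\eta=\int_\eta^{1/\eta}ps^{p-1}q(s)\,ds,\qquad\delta=\Big(\frac\mu{w^3\rho(w)W_\eta}\Big)^{1/p}.$$
Write $u_i=w(1-\delta s_i)$. Set $J=\{i:\eta\le s_i\le1/\eta\}$ and $q_i=q(s_i)$. The $s_i$ have intensity $(1+o(1))nw\rho(w)\delta$ on this interval.

For $r=(1+\delta t)/w$ with $|t|\le\eta/2$, we have $1-ru_i=\delta(s_i-t+O(\delta))$. Thus
$$D(r)\to\frac1{W_\eta}\int_\eta^{1/\eta}p(s-t)^{p-1}q(s)\,ds .$$
The limit is strictly decreasing in $t$ and equals $1$ at $t=0$. So there is a solution $r_0=(1+o(\delta))/w$.

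Take $\Delta=\eta\delta/(4w)$. For $|r-r_0|\le\Delta$ and $i\in J$, the quantity $1-ru_i$ is of order $\delta$. Hence the $a_i$ are bounded below, and $-\partial_r\ln g(ru_i)=(p-1)u_i/(1-ru_i)$ is of order $1/\Delta$. This verifies (P1)–(P3). Finally,
$$\mathcal H/K\to w^{1-3/p}\rho(w)^{1-1/p}H_\eta/W_\eta^{1/p}.$$
Integration by parts gives $\int_0^\infty L(s^{p-1})\,ds=(p-1)\int_0^\infty s^{p-1}q(s)\,ds$. Together with (3), this shows that $H_\eta$ and $W_\eta$ both tend to $c_p$ as $\eta\to0$. The displayed limit therefore tends to $\kappa_p$. ∎

The two bounds now combine.

**Proof of Theorem 1.** For (a), apply Lemma 2 to the directions of all nonzero $\hat\theta_T$, with $M$ from Lemma 4, and use $d/m\le2$. For (c), do the same with $|T|\le k$. Part (b) follows from Lemma 5 and Proposition 6.

If $d\ln n=o(K)$, then (a) and (b) give the first limit. Lemma 2 with $M=1$, applied to the direction of $\hat\theta_S$, shows that $n^{-6}\le R(\hat\theta_S)\le1$ whp. This gives the second limit. ∎

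## 4 Analysis on Super Teaching for Logistic Regression

The logistic loss $\ell(t)=\ln(1+e^{-t})$ never vanishes, so the learner ignores no item. The teacher can then use the full entropy of the $2^n$ subsets.

**Theorem 7.** *For logistic regression with fixed $\lambda>0$ and $d\ln^2n=o(n)$,*
$$\frac{d-1}n\ln\frac1{R^*}\to\ln2\qquad\text{and}\qquad\frac{d-1}n\ln\frac{R(\hat\theta_S)}{R^*}\to\ln2\qquad\text{in probability.}$$

*Proof.* Lemma 2 with $M=2^n$ gives $R^*\ge n^{-6}2^{-n/m}$ whp. With $M=1$ it gives $R(\hat\theta_S)\ge n^{-6}$ whp.

For the upper bound, fix $0<\eta\le1/2$. Take $J=\{i:\eta\le u_i\le1/\eta\}$, $q_i=1/2$ and $\Delta=1$. Here $g=f$, and the equation in (P1) has a unique solution $r_0$. Its right side is of order $n$ at $r=1$ and is at most $ne^{-\eta r}/\eta$ for $r\ge0$. So $1\le r_0\le C\ln n$ whp. Property (P3) holds because, for $r\ge0$,
$$-\partial_r\ln g(ru_i)=u_i(1-f(ru_i))\in[\eta/2,1/\eta].$$

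Let $N$ count the $u_i$ in $[\eta,\eta+1/r_0]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp the empirical distribution function of the $u_i$ is uniformly within $n^{-1/3}$ of the true one. Thus $N$ is of order $n/r_0\ge cn/\ln n$, and $\sum_Je^{-2r_0(u_i-\eta)}\le Cn/r_0$. Since $a_i$ is of order $e^{-r_0(u_i-\eta)}$, (P2) holds.

The plan has entropy $|J|\ln2$. Apply Lemma 5 and let $\eta\to0$. ∎

This is the classifier simulated in [1]. For $d=2$, their solver's median ratio grows from $8.5\cdot10^{-4}$ at $n=16$ to $1.3\cdot10^{-2}$ at $n=1024$. The optimal ratio is $2^{-(1+o(1))n}$, which suggests that the observed growth comes from the solver.

## 5 Related Work

The closest line of work is super teaching itself. Besides the one-dimensional classifier, Ma et al. [1] analyzed the Gaussian mean with subsets of fixed size, using first and second moments. Barak-Pelleg, Berend and Kontorovich [2] and Barak-Pelleg and Berend [3] extended this to broad classes of distributions. The latter obtain error about $k!/n^k$ for $k=o(n^{1/3})$, and also treat medians and smooth functions of means. These results concern scalar parameters. We know of no earlier super teaching rate for soft margin classifiers.

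A second line selects or designs data for linear learners. Liu and Zhu [4] use the optimality conditions (1) to teach SVMs and logistic regression exactly, with synthetic items. Hanneke et al. [5] ask how well a few selected points can represent a given population. Sorscher et al. [6] and Kolossov et al. [7] analyze selection rules that score items individually. Our rates come from cancellation among items.

A third line is random subset sum and vector balancing, where exponentially small errors go back to Karmarkar et al. [8] and Lueker [9]. Turner, Meka and Rigollet [10] showed that $N$ Gaussian vectors in dimension $m=o(N)$ have discrepancy of order $\sqrt N2^{-N/m}$. Becchetti et al. [11] treat multidimensional subset sums. Lemma 5 adapts the second moment approach of [8, 10]. Reweighting solutions to remove a common drift is an idea used by Achlioptas and Peres [12].

The generating function in Lemma 4 and the profile $f$ are familiar from partitions into distinct parts [13]. Lemma 2 combines a sphere covering argument with the standard uniform posterior on the version space.

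## 6 Discussions and Conclusion

For fixed $d$ and $\lambda$, the loss function determines how far a teacher can go.

| Learner | Order of $\ln(1/R^*)$ |
|---|---|
| Hard margin | at most $\ln n$ |
| $(1-t)_+^p$, $1\le p\le3$ | $n^{2/3}$ |
| $(1-t)_+^p$, $p>3$ | $n^{1-1/p}$ |
| Logistic | $n$ |

The first row follows from Lemma 2 with $M=(n+1)^d$, since at most $d$ items determine a hard margin solution.

The transition at $p=3$ is also a change in strategy. For $p\le3$ our teacher uses the hardest items, those within $O(n^{-1/3})$ of the boundary. For $p>3$ she uses a thin layer of easy items at the constant distance $w_p$.

Two questions remain. First, our teaching sets are shown to exist, but we give no efficient way to find them, and the best rate in polynomial time may be much slower. Second, we treated noiseless labels and classifiers through the origin. A mislabeled item shortens the weight vector, so it relaxes the constraint (4). We expect label noise to help the teacher of an SVM, but have not proved this.

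## Supplemental Material

### Proof of Lemma 3

Taking $\beta=0$ always gives $\Psi_\mu\le\ln2$, so the second claim follows from the first.

*Case $p\le3$.* Put $r=(\rho_0/\mu)^{1/3}s$. Using $\rho\le\rho_0$ and (3),
$$\Psi_\mu\le\rho_0^{2/3}\mu^{1/3}\,\frac{\beta s^3+H(\beta)-\beta W(\beta)}s .$$
The function $W$ decreases continuously to zero. If $s^3\le W(0)$, choose $\beta$ with $W(\beta)=s^3$. Otherwise choose $\beta=0$. In both cases the fraction is at most $H(\beta)/W(\beta)^{1/3}$.

*Case $p>3$.* Put $w=1/r$, $\delta=\mu^{1/p}$ and $\beta=x\delta^{1-p}/p$, with $x>0$ to be chosen. Then
$$\frac{\Psi_\mu}\delta=\frac x{pw^2}+\frac w\delta\int_0^1\rho(wt)L(\beta\psi(t))\,dt .$$
We have $\psi(t)\ge ct$ on $[0,1/2]$, and $\psi(t)\ge c\min(t,1-t)^{p-1}$ on $[0,1]$. Therefore
$$\int_0^{1/2}L(\beta\psi)\,dt\le\frac{C\delta^{p-1}}x,\qquad\int_0^1L(\beta\psi)\,dt\le C\delta x^{-1/(p-1)}.$$

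For small $w$, the choice $x=w^{3-3/p}$ gives $\Psi_\mu/\delta\le Cw^{1-3/p}$. For $w\ge1$, the choice $x=w$ gives $\Psi_\mu/\delta\le1/w+C\delta^{p-2}+Cw\rho(w/2)$. So, for small $\delta$, we can make $\Psi_\mu/\delta\le\kappa_p$ for all $w$ outside a fixed compact subinterval of $(0,\infty)$.

On that interval choose $x=(c_pw^3\rho(w))^{1-1/p}$. The range $t\le1/2$ contributes $O(\delta^{p-2})$ to $\Psi_\mu/\delta$. On $t\ge1/2$ substitute $t=1-\delta s$, so that $\beta\psi(t)=x(1-\delta s)s^{p-1}$. Dominated convergence gives, uniformly in $w$,
$$\frac{\Psi_\mu}\delta\to\frac x{pw^2}+\frac{p-1}p\,c_pw\rho(w)x^{-1/(p-1)}=w^{1-3/p}\big(c_p\rho(w)\big)^{1-1/p}\le\kappa_p .\qquad∎$$

### Proof of Lemma 5

We use the following fact [14, Theorem II.13]. For $m\le N'$, with probability at least $1-2e^{-t^2/2}$, all $m$ singular values of an $m\times N'$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt{N'}$.

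Condition on values $u_i\in[n^{-2},n]$ for which (P1)–(P3) hold. The matrix $V$ with columns $(v_i)_{i\in J}$ is standard Gaussian. Note that $\mathcal H\ge c|J|\ge cN$.

Fix a large number $Q$. The constants $c,C$ below may depend on $Q$ and $\epsilon$, but those in $O(1/Q)$ do not depend on $Q$. We show that the failure probability is $O(1/Q)+o(1)$, which suffices.

**Step 1: reduction to a weighted sum.** Identify a nonempty $T\subseteq J$ with its indicator $b\in\{0,1\}^J$. Let $r(b)$ minimize $\sum_Jb_i\ell(ru_i)+\lambda r^2/2$. Let $\gamma(b)$ be its multipliers as in (1), extended by zero outside $T$, so that $\lambda r(b)=\sum_J\gamma_i(b)u_i$. The argument for (2) gives $r(b)\ge n^{-4}$.

The vector $-V\gamma(b)$ is a subgradient of the learner's objective at $r(b)\theta^*$. Strong convexity gives $\|\hat\theta_T-r(b)\theta^*\|\le\|V\gamma(b)\|/\lambda$. Put $\alpha(b)=\gamma(b)/\bar g$, which does not depend on $V$. Then
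$$R(\hat\theta_T)\le\frac{\|V\gamma(b)\|}{\lambda r(b)}\le Cn^6\|V\alpha(b)\|.\tag{6}$$

**Step 2: the weights are stable.** Let $\omega_i=a_iu_i/\bar u$. Call $b$ *balanced* if $|\sum_J\omega_i(b_i-q_i)|\le Q\sqrt N$. For balanced $b$ consider
$$F(r)=\frac{\lambda r-\sum_Jb_iu_ig(ru_i)}{\bar g\bar u}.$$
By (P1), $|F(r_0)|\le Q\sqrt N$. By (P1) and (P2), $\sum q_i\omega_i\ge cN$, and hence $\sum b_i\omega_i\ge cN$.

We claim that $F'\ge cN/\Delta$ on $|r-r_0|\le\Delta$. In the first alternative of (P3), use $F'\ge\lambda/(\bar g\bar u)=\sum q_i\omega_i/r_0$. In the second, use $F'\ge(c/\Delta)\sum b_i\omega_i$.

So the zero $r(b)$ of $F$ is within $C\Delta/\sqrt N$ of $r_0$. By (P3),
$$|\alpha_i(b)-a_ib_i|\le Ca_ib_i/\sqrt N.\tag{7}$$

**Step 3: cancelling the mean.** Among the $N$ indices with $a_i\ge c$ provided by (P2), reserve a set $J_0$ of $\lfloor\eta N\rfloor$ indices and one further index $j_0$. Here $\eta\in(0,1/2]$ is a constant small enough that $|J_0|\ln2\le\epsilon\mathcal H/4$. Put $J_1=J\setminus J_0$.

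Split $x=(a_iq_i)_{i\in J}$ as $x_0+x_1$, with supports in $J_0$ and $J_1$. Let $P$ be the orthogonal projection onto the vectors supported on $J_1$ and orthogonal to $x_1$. Then $U=V(I-P)$ is independent of $VP$. Since $I-P$ has rank $|J_0|+1\le N$, whp $\|U\|\le3\sqrt N$.

Let $\Lambda$ be the space of vectors supported on $J_0$ and orthogonal to both $x_0$ and $(\omega_i/a_i)_i$. Its dimension is at least $\eta N-3$. Let $y\in\Lambda$ be the least norm solution of $Vy=-Vx$. It is a function of $U$, because $P$ annihilates $x$ and $\Lambda$.

Whp the smallest singular value of $V|_\Lambda$ is at least $c\sqrt N$. By Markov's inequality, $\|Vx\|^2\le QmN$ with probability $1-O(1/Q)$. On these events $\|y\|\le C\sqrt m$.

Since $x\perp\Lambda$, the restriction $V|_\Lambda$ is independent of $Vx$. So $y/\|y\|$ is uniform on the unit sphere of $\Lambda$, and concentration on the sphere gives $\|y\|_\infty\le C\|y\|\sqrt{(\ln n)/N}$ whp. By (P2), $\|y\|_\infty=o(1)$.

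Fix $U$ with all these properties and put $\tilde q_i=q_i+y_i/a_i\in(0,1)$. We have arranged
$$U(x+y)=0,\qquad P(x+y)=0,\qquad\sum_J\omega_i\tilde q_i=\sum_J\omega_iq_i.\tag{8}$$

**Step 4: good subsets.** Draw independent $b_i\sim\text{Bernoulli}(\tilde q_i)$, except that $b_{j_0}=0$. Put $\xi_i=a_i(b_i-\mathbf Eb_i)$. Call $b$ *good* if it is balanced and:

1. $\|U\xi\|^2\le QmN$;
2. $\|P\xi\|^2\ge cN$;
3. the pattern $b|_{J_1}$ has probability at most $e^{-(1-\epsilon/2)\mathcal H}$.

Balance fails with probability $O(1/Q)$, by (8) and Chebyshev's inequality. So does condition 1, since $\mathbf E\|U\xi\|^2\le m\|U\|^2$.

For condition 2, write $\|P\xi\|^2=\sum_{J_1}\xi_i^2-(\xi\cdot x_1)^2/\|x_1\|^2$. The first term is always at least a constant times $N$, and the second has mean at most one. For condition 3, the negative log-probability of $b|_{J_1}$ has mean at least $(1-\epsilon/4)\mathcal H-1$ and variance $O(|J|)$. Thus
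$$\mathbf P[b\text{ is good}]\ge1-O(1/Q)-o(1).$$

For good $b$, (7) and (P2) give $\alpha(b)=x+y+\xi+\zeta$ with $\|\zeta\|\le C$. By (8),
$$P\alpha(b)=P(\xi+\zeta),\qquad U\alpha(b)=U(\xi+\zeta).\tag{9}$$
Hence $\sigma_b=\|P\alpha(b)\|$ is of order $\sqrt N$, and $s_b=U\alpha(b)/\sigma_b$ has norm at most $C\sqrt m$. Over the remaining randomness $VP$,
$$V\alpha(b)/\sigma_b=s_b+G_b,\qquad G_b\sim\mathcal N(0,I_m).$$
The vectors $G_b,G_{b'}$ are jointly Gaussian with cross-covariance $\varrho I_m$, where $\varrho=P\alpha(b)\cdot P\alpha(b')/(\sigma_b\sigma_{b'})$.

Let $b'$ be an independent copy of $b$. If both are good, put $X=\sqrt N\varrho$ and $Y=s_b\cdot s_{b'}/\sqrt m$. Otherwise put $X=Y=0$. By (9) and $\|U\|\le3\sqrt N$, each of $|X|$ and $|Y|$ is at most $C(1+|\xi\cdot e|)$, for a unit vector $e$ determined by $b'$. Hoeffding's inequality therefore gives a constant $c_1>0$ with
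$$\mathbf E_{b,b'}\,e^{c_1(X^2+Y^2)}\le C.\tag{10}$$

**Step 5: the second moment.** Let $\varepsilon_n=e^{-(1-\epsilon)\mathcal H/m}\le1$. For good $b$, let $E_b$ be the event $\|s_b+G_b\|\le\varepsilon_n$, and let $\pi_b$ be its probability. Bounding the Gaussian density on this ball from below gives
$$\pi_b\ge\big(\varepsilon_n/(C\sqrt m)\big)^m=e^{-(1-\epsilon)\mathcal H-o(N)}.$$

Define $Z=\mathbf E_b[\mathbf 1\{b\text{ good}\}\mathbf 1_{E_b}/\pi_b]$. Then $\mathbf EZ=\mathbf P[b\text{ is good}]$, and
$$\mathbf EZ^2=\mathbf E_{b,b'}\big[\mathbf 1\{b,b'\text{ good}\}\,\Gamma\big],\qquad\Gamma=\frac{\mathbf P[E_b\cap E_{b'}]}{\pi_b\pi_{b'}}.$$
If $|\varrho|<1$, then $\Gamma$ is at most the supremum of the density ratio
$$(1-\varrho^2)^{-m/2}\exp\Big(\frac{2\varrho\,t\cdot t'-\varrho^2(\|t\|^2+\|t'\|^2)}{2(1-\varrho^2)}\Big)\tag{11}$$
over $\|t+s_b\|\le1$ and $\|t'+s_{b'}\|\le1$. We split the good pairs into three classes.

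*Pairs that agree on $J_1$.* Use $\Gamma\le1/\pi_b$ and condition 3. These pairs contribute at most $e^{-\epsilon\mathcal H/2+o(N)}=o(1)$.

*Pairs that differ on $J_1$ and have $|\varrho|>1/2$.* By (10), they have total probability at most $Ce^{-c_1N/4}$. By symmetry, assume $b_i=1$ and $b'_i=0$ for some $i\in J_1$. For any real $s$, the coordinates of $P(\alpha(b)-s\alpha(b'))$ at $i$ and $j_0$ are
$$\alpha_i(b)-s'a_iq_i\qquad\text{and}\qquad-s'a_{j_0}q_{j_0}$$
for some real $s'$. If $|s'|\le1/4$, the first is at least $a_i/4\ge n^{-C}$, by (7). Otherwise the second has absolute value at least $c$. Minimizing over $s$ gives $\sigma_b^2(1-\varrho^2)\ge n^{-C}$.

The argument of the exponential in (11) never exceeds $(\|t\|^2+\|t'\|^2)/2\le Cm$. So $\Gamma\le n^{Cm}=e^{o(N)}$, and these pairs contribute $o(1)$.

*The remaining pairs.* Here $|\varrho|\le1/2$, and (11) gives
$$\ln\Gamma\le m\varrho^2+2|\varrho|\big(|s_b\cdot s_{b'}|+C\sqrt m\big)\le C\sqrt{m/N}\,(1+X^2+Y^2).$$
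Since $m/N\to0$, (10) and Jensen's inequality bound their contribution by $1+o(1)$.

It follows that
$$\mathbf P[Z>0]\ge\frac{(\mathbf EZ)^2}{\mathbf EZ^2}\ge1-O(1/Q)-o(1).$$
When $Z>0$, some good $b$ satisfies $\|V\alpha(b)\|\le C\sqrt N\varepsilon_n$. This $b$ is nonzero by Step 2, so (6) gives
$$R(\hat\theta_T)\le n^7e^{-(1-\epsilon)\mathcal H/m}.$$
Since $m\ln n=o(\mathcal H)$, running the argument with $\epsilon/2$ in place of $\epsilon$ absorbs the factor $n^7$. ∎
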